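# A SHARP TWO-THIRDS LAW FOR VARIABLE BANDWIDTH ESTIMATORS OF A SMOOTH DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study distribution function estimators that give each observation its own bandwidth and use one symmetric probability kernel, with unit variance and finite fourth moment. For the square root choice of bandwidths, Janssen, Swanepoel and Veraverbeke (2007) give a bias $O(h^4)$ and a gain of order $n^{-8/7}$ over the empirical distribution function. We improve on this by letting the bandwidths respond to the local fluctuations of the sample. Where $F$ has $r\ge4$ continuous derivatives and a positive density $f$, an explicit rule with $h\asymp n^{-1/(2r-1)}$ has bias $o(h^r)$ and a gain of order $n^{-2r/(2r-1)}$.

Our main result identifies the best that any bandwidths can do. Let $f$ be bounded and continuous, let $F$ have a finite mean, and let the mean squared bandwidth $v$ satisfy $n^{-2}\ll v\ll n^{-1/2}$. Then the gain in mean integrated squared error is at most
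$$(1+o(1))\Big(\frac9{16}\int f^2\Big)^{1/3}\Big(\frac vn\Big)^{2/3}.$$
A second explicit rule attains this bound, including the constant, if $f$ has $r-1\ge1$ bounded and uniformly continuous derivatives and $n^{-2+\varepsilon}\le v=O(n^{-(r+1)/(2r-1)})$. Non-random bandwidth functions gain at most $v^{1/2}/n$.

*Some key words:* Bias; Convex minorant; Distribution function estimator; Mean integrated squared error; Smoothed bootstrap; Variable bandwidth

*AMS Subject classification:* Primary 62G05, Secondary 62G09, 62G20

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent with distribution function (df) $F$ and density $f$, and let $F_n$ be their empirical df. Given a symmetric df $K$ and bandwidths $\sigma_i\ge0$, which may depend on the whole sample, consider
$$\widehat F(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{\sigma_i}\Big).\tag{1.1}$$
A term with $\sigma_i=0$ is read as $1(X_i\le x)$. Every such estimator is a df and is easy to sample from. With $\sigma_i=h$, and $F$ twice continuously differentiable, the bias is $O(h^2)$ and the variance falls below that of $F_n$ by a multiple of $h/n$ (Azzalini, 1981). The resulting gain in mean squared error has order $n^{-4/3}$.

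Janssen, Swanepoel and Veraverbeke (2007), henceforth JSV, apply the square root law of Abramson (1982). They take $\sigma_i=h/\widehat f_g^{\,1/2}(X_i)$, with a pilot density estimator $\widehat f_g$. For $F$ with four continuous derivatives near $x$ and $f(x)>0$, their main theorem states
$$E\widehat F(x)=F(x)+O(h^4),\qquad \operatorname{Var}\widehat F(x)=\frac{F(x)(1-F(x))}n-2c_1f^{1/2}(x)\frac hn+o\Big(\frac hn\Big),\tag{1.2}$$
where $c_1$ depends on $K$. This leads to a gain of order $n^{-8/7}$.

Other bias reductions for df estimators are due to Swanepoel & Van Graan (2005) and Kim *et al.* (2006). For densities, variable bandwidths give bias $O(h^6)$ (Jones, McKay & Hu, 1994; Giné & Sang, 2010), and moving the observations gives bias of any order (Hall & Minnotte, 2002). Outside the class (1.1), signed kernels give gains of order $n^{-2r/(2r-1)}$ when $F$ has $r$ derivatives (Falk, 1983), and infinite-order kernels give more for very smooth $F$ (Berg & Politis, 2009; Chacón, Monfort & Tenreiro, 2014). Golubev & Levit (1996) developed the second-order minimax theory for unrestricted estimators.

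We ask how much can be gained within (1.1). Let $K$ have unit variance and put
$$v=E\Big(\frac1n\sum_{i=1}^n\sigma_i^2\Big),\qquad \operatorname{MISE}(\widehat F)=E\int(\widehat F-F)^2dx,\qquad R(f)=\int f^2 .$$
Thus $v$ is the expected variance that smoothing adds to the bootstrap distribution.

Theorem 1 improves the bias in (1.2). Under local smoothness of order $r\ge4$, and for a range of $h$ that includes $n^{-1/(2r-1)}$, an estimator (1.1) reproduces the second-order risk of a signed kernel estimator. Theorems 2 and 3 improve the variance term, in integrated form. In (1.2) that term is proportional to the bandwidth divided by $n$, which corresponds to a gain $v^{1/2}/n$. For smooth $f$, and $v$ in the range given in the Summary, we show that the largest possible gain is asymptotically
$$\{9R(f)/16\}^{1/3}(v/n)^{2/3},$$
whatever the kernel. This exceeds $v^{1/2}/n$ by a factor of order $(n^2v)^{1/6}$. We know of no earlier sharp bound for a df estimator over all data-dependent bandwidths. We do not claim a better order of gain than unrestricted estimators achieve.

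Three tools are borrowed. We describe smoothing by a potential function, as Chacon & Walsh (1976) did for Skorokhod embedding. The optimal potential comes from the convex minorant construction of isotonic regression (Barlow *et al.*, 1972). The constant comes from Bertoin's (1998) theorem on the Burgers equation; see also Carraro & Duchon (1998).

Section 2 contains the estimators and theorems. Section 3 treats the tuning parameters, Section 4 the smoothed bootstrap, and Section 5 the proofs.

## 2. ASYMPTOTIC EXPANSIONS FOR MEAN, VARIANCE AND MISE

We use two kernels.

**(C1)** $K$ is the df of a symmetric random variable $Z$ with $EZ^2=1$ and $EZ^4<\infty$.

**(C2)** The pilot kernel $\ell$ is symmetric, twice continuously differentiable, vanishes outside $[-1,1]$ and has integral one. It may take negative values.

After rescaling, every kernel allowed by JSV satisfies (C1). Put $L(u)=\int_{-\infty}^u\ell$, and define the pilot estimators
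$$\widetilde F_g(x)=\frac1n\sum_{i=1}^nL\Big(\frac{x-X_i}g\Big),\qquad \widetilde f_g=\widetilde F_g'.$$

To motivate the construction, let $\sigma_i=\sigma(X_i)$. To first order, $\widehat F-F_n$ behaves like $(f\sigma^2)'/2$. The square root law makes this derivative vanish. We use it instead to cancel part of the sampling error of $F_n$, by taking
$$\sigma_i=\sigma(X_i),\qquad \sigma^2(y)=2q(y)\{A(y)+\tau\},\qquad q(y)=\frac{\chi^2(\widetilde f_g(y)\log n)}{\widetilde f_g(y)}.\tag{2.1}$$
Here $\chi(t)=\min\{1,(t-1)_+\}$, and $q=0$ where $\widetilde f_g\le1/\log n$. The cut-off plays the role of the clipping in McKay (1993). We will choose the function $A$ and the constant $\tau$ in two ways. In both, $h$ is the scale on which the error is cancelled, while the bandwidths have, up to logarithms, the much smaller size
$$s=h^{3/4}n^{-1/4}.$$

**Rule I.** Take $g=h$ and $\tau=s^2\log^2n$. Let $A(y)$ be $\int_{-\infty}^y(\widetilde F_h-F_n)$, truncated to $[-\tau/2,\tau/2]$.

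**Theorem 1.** *Assume (C1) and (C2). Let $r\ge4$ be an integer and suppose that $\int u^j\ell(u)du=0$ for $1\le j\le r$. Suppose that, in a neighborhood of a compact interval $I$, $F$ has $r$ continuous derivatives and $f>0$. If $n^{-1/6}\le h=O(n^{-1/(2r-1)})$, then Rule I gives, uniformly in $x\in I$,*
$$E\{\widehat F(x)-\widetilde F_h(x)\}^2=o(h^2/n),\tag{2.2}$$
$$E\widehat F(x)=F(x)+o(h^r)+o(hn^{-1/2}),\tag{2.3}$$
$$\operatorname{Var}\widehat F(x)=\frac{F(x)(1-F(x))}n-c(\ell)f(x)\frac hn+o\Big(\frac hn\Big),\tag{2.4}$$
*where $c(\ell)=\int L(1-L)$.*

For $h=Cn^{-1/(2r-1)}$ the bias is $o(h^r)$, and the gain in mean squared error is asymptotically $Cc(\ell)f(x)n^{-2r/(2r-1)}$. The constant $C$ is arbitrary. So under the smoothness assumed by JSV ($r=4$), the coefficient of $n^{-8/7}$ can be made as large as we wish, and each further derivative improves the order. By uniformity, the same holds for their weighted MISE if the weight is bounded and supported in $I$.

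**Remark 1.** Pilot kernels with $c(\ell)>0$ exist for every $r$. In terms of Fourier transforms, $c(\ell)=\pi^{-1}\int_0^\infty t^{-2}\{1-\hat\ell(t)^2\}dt$ (Chacón *et al.*, 2014, Lemma 1). Take the iterated twicing kernel $\hat\ell=1-(1-\hat\ell_0)^m$ with $2m>r$, where $\ell_0$ is a smooth symmetric probability density on $[-1/m,1/m]$ with $\hat\ell_0\ge0$.

We now turn to the best possible bandwidths.

**Theorem 2.** *Assume (C1). Let $f$ be bounded and continuous, and $E|X_1|<\infty$.*

*(a) Suppose that $n^2v_n\to\infty$ and $n^{1/2}v_n\to0$. Uniformly over all bandwidths with $v\le v_n$, which may depend on the sample and on $F$,*
$$\operatorname{MISE}(F_n)-\operatorname{MISE}(\widehat F)\le(1+o(1))\Big\{\frac{9R(f)}{16}\Big\}^{1/3}\Big(\frac{v_n}n\Big)^{2/3}.\tag{2.5}$$

*(b) If $\sigma_i=\sigma(X_i)$ for a non-random function $\sigma$ with $v<\infty$, then the left side of (2.5) is at most $v^{1/2}/n$.*

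The bound in (a) is attained by the following rule.

**Rule II.** Take $\lambda=(nh)^{-1/2}$ and $\tau=s^2/\log^2n$. Let $A$ be the difference between the function
$$y\mapsto\frac{\lambda y^2}2-\int_0^y(F_n-\widetilde F_g)$$
and its greatest convex minorant.

**Theorem 3.** *Assume (C1) and (C2). Let $f$ be Lipschitz on $\mathbb R$, and $E|X_1|<\infty$. Suppose that, for some $\varepsilon>0$,*
$$h\ge n^{-1+\varepsilon},\quad n^{-1/3}\le g\le n^{-\varepsilon},\quad h/g\to0,\quad \|E\widetilde f_g-f\|_\infty=o\{(nh)^{-1/2}\}.\tag{2.6}$$
*Then Rule II gives*
$$\operatorname{MISE}(\widehat F)=\frac1n\int F(1-F)-\frac{R(f)}4\,\frac hn+o\Big(\frac hn\Big),\qquad v=(1+o(1))\frac{R(f)}6\,s^2 .\tag{2.7}$$
*In particular, equality holds in (2.5) with $v_n=v$.*

The expansion (2.7) has no bias term. It holds over the whole line without a weight function, and $f$ need not be bounded away from zero.

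**Remark 2.** Rule II leaves observations in regions of very low density unsmoothed. If $K$ has a density, adding $n^{-3}$ to every bandwidth makes $\widehat F$ absolutely continuous. This moves $\widehat F$ by at most $n^{-3}$ in $L^1$, so (2.7) is unaffected.

## 3. BANDWIDTH SELECTION

Let $r\ge2$. Suppose that $f$ has $r-1$ bounded and uniformly continuous derivatives, and that the moments of $\ell$ of orders $1,\dots,r-1$ vanish. Taylor's formula gives $\|E\widetilde f_g-f\|_\infty=o(g^{r-1})$. Hence (2.6) holds for
$$g=n^{-1/(2r-1)},\qquad n^{-1+\varepsilon}\le h=o(g).$$
These choices require only a lower bound on the smoothness of $f$.

If $C_n\to\infty$ slowly enough, depending on $f$, the pilot bias at $g=C_nn^{-1/(2r-1)}$ is still $o(n^{-(r-1)/(2r-1)})$. Then (2.6) holds whenever $n^{-1+\varepsilon}\le h=O(n^{-1/(2r-1)})$. Choose $h$ so that $R(f)s^2/6=(1-\eta)v_n$ and let $\eta\downarrow0$. Theorems 2 and 3 then give the following.

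**Corollary.** *Assume (C1) and $E|X_1|<\infty$, and let $f$ have $r-1\ge1$ bounded and uniformly continuous derivatives. If $n^{-2+\varepsilon}\le v_n=O(n^{-(r+1)/(2r-1)})$ for some $\varepsilon>0$, then*
$$\sup_{v\le v_n}\{\operatorname{MISE}(F_n)-\operatorname{MISE}(\widehat F)\}\sim\Big\{\frac{9R(f)}{16}\Big\}^{1/3}\Big(\frac{v_n}n\Big)^{2/3}.$$
*The supremum is over all bandwidth rules, and Rule II attains it asymptotically.*

At the upper end of this range the gain has order $n^{-2r/(2r-1)}$. All these statements are asymptotic, for fixed $F$ and non-random $g$ and $h$. We have not studied data-driven choices of $g$ and $h$, or finite-sample performance.

## 4. ILLUSTRATION: THE SMOOTHED BOOTSTRAP

The resampling scheme of JSV carries over, with new bandwidths:

1. Compute $\sigma_1,\dots,\sigma_n$ once from (2.1).
2. Draw an index $j$ uniformly from $\{1,\dots,n\}$ and, independently, $Z$ from $K$.
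3. Return $Y^*=X_j+\sigma_jZ$, and repeat steps 2 and 3 as often as needed.

The conditional variance of $Y^*$ exceeds the variance of $F_n$ by $n^{-1}\sum\sigma_i^2$. For the square root law with $h\asymp n^{-1/7}$ and a bounded pilot, this excess has order at least $n^{-2/7}$. It therefore dominates the sampling error of the variance when $EX_1^4<\infty$.

Under the conditions of the Corollary with $r=4$, Rule II gains order $n^{-8/7}$ in MISE with an expected excess of order only $n^{-5/7}$. By Theorem 2, no bandwidths achieve that gain with an excess of smaller order.

## 5. PROOFS

### 5.1 Preliminaries

Put $W=F_n-F$, $\lambda=(nh)^{-1/2}$, $\beta=(h/n)^{1/2}$ and $\theta=\lambda^{1/2}$. We will often use
$$s=h\theta,\qquad \beta=h\lambda=s\theta=1/(n\lambda),\qquad s^2=h\beta .$$
Derivatives are right derivatives, and $n$ is large. We write $a\preceq b$ if $|a|\le C(\log n)^Cb$, with a non-random $C$ that does not depend on $n$ or on the arguments $x,y,t,z$.

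For $z\ge0$ define
$$P_z(x)=\frac1{2n}\sum_{i=1}^n(z\sigma_i-|x-X_i|)_+,\qquad P=E_ZP_{|Z|},$$
where $E_Z$ averages over $Z$ only. Then
$$P_z'(x)=\frac1{2n}\sum_i\{1(X_i-z\sigma_i\le x)+1(X_i+z\sigma_i\le x)\}-F_n(x).$$
By the symmetry of $Z$,
$$P\ge0,\qquad P'=\widehat F-F_n,\qquad \int P=\frac1{2n}\sum_i\sigma_i^2 .$$
If $E|X_1|<\infty$, integration by parts gives
$$\operatorname{MISE}(F_n)-\operatorname{MISE}(\widehat F)=E\Gamma(P),\qquad \Gamma(V):=2\int V\,dW-\int V'^2 .\tag{5.1}$$

Let $\Omega_n$ be the event that
$$|W(y)-W(x)|\le C_0\log n\,\big\{(|F(y)-F(x)|/n)^{1/2}+1/n\big\}\quad\text{for all }x,y.\tag{5.2}$$
For $C_0$ large, $\Pr(\Omega_n^c)\le n^{-10}$. To see this, reduce to the uniform distribution, apply Bernstein's inequality to the intervals with endpoints $j/n$, and use monotonicity in between.

We have $\widetilde f_g(x)-E\widetilde f_g(x)=g^{-1}\int\ell'(u)\{W(x-gu)-W(x)\}du$, and a similar formula for the derivative. Suppose that $g\ge n^{-1/3}$ and that $f$ is bounded and Lipschitz within distance $g$ of $x$. Then, on $\Omega_n$,
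$$\widetilde f_g(x)-E\widetilde f_g(x)\preceq(ng)^{-1/2},\qquad \widetilde f_g'(x)\preceq1 .\tag{5.3}$$
On intervals of such points, $q^{1/2}$ and its Lipschitz constant are therefore $\preceq1$.

The first lemma shows that (2.1) produces the intended potential. Write $\rho=fq$.

**Lemma 1.** *Let $n^{-1+\varepsilon}\le h\le n^{-\varepsilon}$, and let $x$ satisfy $F(x+t)-F(x-t)\le Ct$ for all $t>0$. Suppose that, on $\Omega_n$, the function $\sigma$ of (2.1) is $\preceq s$ on $\mathbb R$, and that on $[x-h,x+h]$:*

*(i) $f$ and its Lipschitz constant are at most $C$, while $q^{1/2}$ and its Lipschitz constant are $\preceq1$;*

*(ii) $A$ is Lipschitz, $A+\tau>0$, $s^2\preceq A+\tau\preceq s^2$ and $A'\preceq\beta$;*

*(iii) $A'(y)-A'(x)\preceq(t/n)^{1/2}$ whenever $|y-x|\le t$ and $1/n\le t\le h$.*

*Then, on $\Omega_n$,*
$$P'(x)-\rho(x)A'(x)\preceq\beta(\theta^{1/2}+h),\qquad P(x)-\rho(x)\{A(x)+\tau\}\preceq s^2\theta .$$

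*Proof.* Let $\bar\sigma$ be a non-random bound for $\sigma$ with $s\le\bar\sigma\preceq s$. Put $I_z=[x-z\bar\sigma,x+z\bar\sigma]$ and $z_0=\theta^{-1/2}$. On $[x-h,x+h]$ the function $\sigma$ has Lipschitz constant $\kappa\preceq s+\beta/s\preceq\theta$. Since $\theta\le n^{-\varepsilon/4}$, we have $z_0\bar\sigma\le h$ and $z_0\kappa\le1/2$.

Let $0<z\le z_0$. By (5.2) and (i),
$$\omega:=\sup_{y\in I_z}|F_n(y)-F_n(x)-f(x)(y-x)|\preceq(1+z)^2\{(s/n)^{1/2}+s^2\}=(1+z)^2\beta(\theta^{1/2}+h).$$
The maps $y\mapsto y\pm z\sigma(y)$ are strictly increasing on $I_z$. So there are unique $y_\pm\in I_z$ with $y_\pm=x\pm z\sigma(y_\pm)$, and
$$P_z'(x)=\tfrac12\{F_n(y_+)+F_n(y_-)\}-F_n(x)=\tfrac12f(x)(y_++y_--2x)+O(\omega).$$
If $y_+>y_-$, then $y_+-y_-=z\{\sigma(y_+)+\sigma(y_-)\}$ gives the exact identity
$$y_++y_--2x=z\{\sigma(y_+)-\sigma(y_-)\}=z^2\,\frac{\sigma^2(y_+)-\sigma^2(y_-)}{y_+-y_-}.$$
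For almost every $y\in I_z$, conditions (i)–(iii) give
$$\tfrac12(\sigma^2)'(y)-q(x)A'(x)\preceq\{(1+z)s/n\}^{1/2}+zs\beta+s^2 .$$
Hence
$$P_z'(x)-z^2\rho(x)A'(x)\preceq(1+z)^3\beta(\theta^{1/2}+h).\tag{5.4}$$
If $y_+=y_-$, then $q(x)=0$ and $P_z'(x)=0$, so (5.4) is trivial.

Next, $P_z(x)=\frac12\int(z\sigma(y)-|x-y|)_+dF_n(y)$. The integrand is 2-Lipschitz and vanishes outside the interior of $I_z$. Integrating by parts, we may replace $dF_n(y)$ by $f(x)dy$ at a cost of at most $2z\bar\sigma\omega$. Replacing $\sigma(y)$ by $\sigma(x)$ then costs at most $f(x)\kappa z^3\bar\sigma^2$. Thus
$$P_z(x)-z^2\rho(x)\{A(x)+\tau\}\preceq(1+z)^3s^2\theta .\tag{5.5}$$

For $z>z_0$, (5.2) shows that the empirical mass of $I_z$ is $\preceq zs$. Therefore
$$P_z'(x)\preceq zs,\qquad P_z(x)\preceq z^2s^2 .\tag{5.6}$$
Finally, (C1) gives
$$E|Z|1(|Z|>z_0)=O(\theta^{3/2}),\qquad EZ^21(|Z|>z_0)=O(\theta).\tag{5.7}$$
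Average (5.4)–(5.6) over $z=|Z|$, using $EZ^2=1$ and $s\theta^{3/2}=\beta\theta^{1/2}$. ∎

### 5.2 Proof of Theorem 1

We work on $\Omega_n$ and in a small fixed neighborhood of $I$. The upper bound on $h$ gives $h^r=O(\beta)$ and $h^{r-1}=O(\lambda)$. By (5.3), $\widetilde f_h-f\preceq\lambda$. Hence $q=1/\widetilde f_h$ and $\rho-1\preceq\lambda$.

Before truncation,
$$A(y)=\int\ell(u)\int_y^{y-hu}F_n(t)\,dt\,du .$$
The contribution of $F$ is $O(h^{r+1})=O(s^2)$, by Taylor's formula and the vanishing moments. In the contribution of $W$ we may subtract $W(y)$, because $\int u\ell(u)du=0$. By (5.2) that contribution is $O(s^2\log n)$.

So the truncation is inactive, and $A'=\widetilde F_h-F_n\preceq\beta$. For $|y-x|\le t$ and $1/n\le t\le h$,
$$|A'(y)-A'(x)|\le|W(y)-W(x)|+t\sup|\widetilde f_h-f|\preceq(t/n)^{1/2}.$$
Also $\sigma^2\le3s^2\log^3n$ on all of $\mathbb R$. Lemma 1 now applies uniformly on $I$, and
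$$\widehat F(x)-\widetilde F_h(x)=P'(x)-A'(x)\preceq\beta(\theta^{1/2}+h)=hn^{-1/2}\{(\theta/h)^{1/2}+h^{1/2}\}.$$
Since $h\ge n^{-1/6}$, we have $\theta/h\le n^{-1/24}$. Both estimators are bounded, so $\Omega_n^c$ is negligible. This proves (2.2).

Taylor's formula gives $E\widetilde F_h(x)=F(x)+o(h^r)$, and also
$$EL^2\Big(\frac{x-X_1}h\Big)=2\int L(u)\ell(u)F(x-hu)\,du=F(x)-c(\ell)f(x)h+O(h^2).$$
Thus (2.3) and (2.4) hold for $\widetilde F_h$. They pass to $\widehat F$ by (2.2) and the Cauchy–Schwarz inequality, since $\operatorname{Var}\widetilde F_h(x)=O(1/n)$. ∎

### 5.3 The convex minorant

Let $\Delta$ be either $W$ or $F_n-\widetilde F_g$. We call the second choice the pilot case. For $\mu>0$ put $J(x)=\mu x^2/2-\int_0^x\Delta$, let $\check J$ be its greatest convex minorant, and set $U_\mu=J-\check J$. Since $\check J(x)$ is the infimum of the chords of $J$ over $x$,
$$U_\mu(x)=\sup_{a,b>0}\Big\{\frac a{a+b}\int_0^b\Delta(x+t)dt-\frac b{a+b}\int_{-a}^0\Delta(x+t)dt-\frac{\mu ab}2\Big\}.\tag{5.8}$$
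Define also
$$M_\mu(x)=\sup_{t\in\mathbb R}\{|\Delta(x+t)-\Delta(x)|-\mu|t|/2\},\qquad \Phi(\mu)=\int U_\mu'^2 .$$

**Lemma 2.** *(a) Only pairs with $a+b\le8M_\mu(x)/\mu$ can give a positive value in (5.8). Moreover $U_\mu\le M_\mu^2/\mu$ and $|U_\mu'|\le13M_\mu$.*

*(b) As measures, $dU_\mu'\le\mu\,dx-d\Delta$, with equality on $\{U_\mu>0\}$. On an interval of length $t$, $\operatorname{osc}U_\mu'\le2(\mu t+\operatorname{osc}\Delta)$, where $\operatorname{osc}$ denotes oscillation.*

*(c) For every integrable Lipschitz $V\ge0$ with $V'\in L^2$,*
$$2\int V\,d\Delta-\int V'^2-2\mu\int V\le\Phi(\mu),$$
*with equality for $V=U_\mu$.*

*Proof.* The expression in (5.8) is unchanged when a constant is added to $\Delta$. It is therefore at most
$$\frac{ab}{a+b}\{2M_\mu(x)-\mu(a+b)/4\}.$$
With $ab/(a+b)\le(a+b)/4$, this gives the first two claims in (a). As $\Delta$ is bounded, $U_\mu$ vanishes at distances greater than $C/\mu$ from the sample, or $g+C/\mu$ in the pilot case. In particular it has compact support.

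The function $\check J$ is convex, and it is affine on each component of $\{U_\mu>0\}$. This gives the first claim in (b). At a zero $x$ of $U_\mu$,
$$J'(x-)\le\check J'(x-)\le\check J'(x+)\le J'(x+).$$
Since $J'$ has only downward jumps, these are all equal, and $U_\mu'(x\pm)=0$. Integrating $dU_\mu'=\mu\,dx-d\Delta$ from a nearest zero, or across the interval if it contains no zero, gives the oscillation bound. On a component $(x-a,x+b)$ it also gives $|U_\mu'(x)|\le M_\mu(x)+3\mu a/2\le13M_\mu(x)$.

By (b), $\int V\,d\Delta\le\mu\int V+\int V'U_\mu'$, with equality for $V=U_\mu$. Now use $2V'U_\mu'-V'^2\le U_\mu'^2$. ∎

By (c), $\Phi$ is convex and has subgradient $-2\int U_\mu$ at $\mu$. Hence, for $m>1$,
$$\Phi(\lambda)-\Phi(m\lambda)=2\lambda\int_1^m\!\!\int U_{c\lambda}(x)\,dx\,dc .\tag{5.9}$$

**Lemma 3.** *Let $f$ be bounded, $\mu\le1$ and $n\mu^2\to\infty$. In the pilot case assume also that $g\to0$ and $\|E\widetilde f_g-f\|_\infty\le\mu/4$. There are probability measures $\pi_n$, converging weakly to the point mass at zero, such that*
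$$E\{n\mu M_\mu(x)\}^p\le C(f*\pi_n)(x),\qquad p=2,4.$$
*The constant depends only on $\|f\|_\infty$ and $\ell$.*

*Proof.* First let $\Delta=W$. Put $\omega(t)=\sup_{|u|\le t}|W(x+u)-W(x)|$, and let $\bar f(t)$ be the average of $f$ over $[x-t,x+t]$. Let $N$ be the number of observations in that interval.

After symmetrization, and given the sample, the process on each side of $x$ is $n^{-1}$ times a simple random walk with at most $N$ steps. For even $k$ and $t\ge1/n$, the inequalities of Doob and Khintchine give
$$E\omega(t)^k\le Cn^{-k}EN^{k/2}\le C(t/n)^{k/2}\bar f(t).$$

Let $t_j=2^j/(n\mu^2)$. Increments with $t_{j-1}<|u|\le t_j$ contribute to $M_\mu(x)$ only if $\omega(t_j)>\mu t_j/4$. With $k=2p+2$ we obtain
$$EM_\mu(x)^p\le E\omega(t_0)^p+\sum_{j\ge1}\frac{E\omega(t_j)^k}{(\mu t_j/4)^{k-p}}\le\frac C{(n\mu)^p}\sum_{j\ge0}2^{-j}\bar f(t_j).$$
This has the required form, because $t_0\to0$.

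In the pilot case,
$$\Delta(x)=W(x)-\int\ell(u)W(x-gu)\,du-\{E\widetilde F_g(x)-F(x)\}.$$
Put $\mu'=\mu/(2+2\|\ell\|_1)$, and let $M^W$ denote the quantity $M$ for $W$. Then
$$M_\mu(x)\le M^W_{\mu'}(x)+\int|\ell(u)|M^W_{\mu'}(x-gu)\,du .\tag{5.10}$$
Apply Jensen's inequality and the first case. ∎

**Lemma 4.** *Let $f$ be bounded and continuous, $h\to0$ and $nh\to\infty$. In the pilot case assume also that $g\to0$ and $\sup_xE|\widetilde f_g(x)-f(x)|=o(\lambda)$. Then*
$$E\int U_\lambda\sim\frac{R(f)}{12}s^2,\qquad E\Phi(\lambda)\sim\frac{R(f)}{12}\beta^2 .$$

*Proof.* Write $u_c(w)$ for the right side of (5.8) with $\Delta=w$, $x=0$ and $\mu=c$. Let $B$ be a two-sided standard Brownian motion and $\zeta=u_1(B)$. The bound in Lemma 2(a) applies to $B$, so $E\zeta<\infty$. By Brownian scaling, $u_c(\gamma^{1/2}B)$ has the law of $\gamma^2c^{-3}\zeta$.

*Step 1: reduction to $\zeta$.* Fix $x$ and $c\ge1$, and put $B_n(t)=\{\Delta(x+ht)-\Delta(x)\}/\beta$. Then $U_{c\lambda}(x)/s^2=u_c(B_n)$.

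The local empirical process converges weakly, on compact intervals, to $f(x)^{1/2}B$. The same holds for $B_n$ in the pilot case, since the extra term has expected supremum $o(h\lambda/\beta)=o(1)$ on such intervals.

Restricted to $a+b\le T$, the functional $u_c$ is continuous in the uniform norm. By Lemmas 2(a) and 3, the probability that this restriction changes $u_c(B_n)$ tends to zero as $T\to\infty$, uniformly in $n$. The same is true for the limit process. Hence $u_c(B_n)$ converges in law to $f(x)^2c^{-3}\zeta$.

Lemma 3 with $p=4$ gives uniform integrability, so the means converge. With $p=2$ it bounds the means by $C(f*\pi_n)(x)$, and $f*\pi_n\to f$ in $L^1$. We may therefore integrate over $x$:
$$s^{-2}E\int U_{c\lambda}\to c^{-3}R(f)E\zeta .$$
Insert this in (5.9), using $U_{c\lambda}\le U_\lambda$ for domination and $\lambda s^2=\beta^2$. Lemmas 2(a) and 3 give $E\Phi(m\lambda)\le C\beta^2/m^2$ for large $n$, with $C$ free of $m$. Letting $m\to\infty$ yields $\beta^{-2}E\Phi(\lambda)\to R(f)E\zeta$.

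*Step 2: $E\zeta=1/12$.* Now let $J(x)=x^2/2-\int_0^xB$. If $x$ is interior to a maximal interval $[x_-,x_+]$ on which $\check J$ is affine, put $\phi(x)=(x-x_-)(x_+-x)/2$. Otherwise put $\phi(x)=0$.

For $x=0$, in the first case the pair $(a,b)=(-x_-,x_+)$ attains the supremum defining $\zeta$. In the second case $\zeta=0$. In both cases,
$$u_c(B)\ge\zeta-(c-1)\phi(0)\qquad\text{for all }c>0.$$
Take expectations, use $Eu_c(B)=c^{-3}E\zeta$, and let $c\to1$ from each side. This gives $E\phi(0)=3E\zeta$.

The value $\phi(x)$ is a fixed functional of $B(x+\cdot)-B(x)$. By the ergodic theorem, $T^{-1}\int_0^T\phi\to E\phi(0)$ almost surely.

Let $\alpha(y)$ be the largest minimizer of $J(x)-yx$. The jump intervals of $\alpha$ are exactly the maximal affine intervals of $\check J$. The integral of $\phi$ over such an interval of length $u$ is $u^3/12$.

Bertoin (1998, Theorem 1) proves the following. *If $B$ is replaced by zero on the negative half-line, then $(\alpha(y)-\alpha(0))_{y\ge0}$ has the law of the first passage process of a standard Brownian motion with unit drift.* That process is the driftless subordinator with Lévy density $(2\pi)^{-1/2}u^{-3/2}e^{-u/2}$. The first and third moments of this density are $1$ and $3$.

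The replacement does not change $\alpha(y)$ for large $y$. Indeed, for $y\ge0$ the infimum of $J(x)-yx$ over $x\le0$ stays bounded below, while the infimum over $x>0$ tends to $-\infty$ as $y\to\infty$. By the strong law of large numbers for $\alpha$ and for the sum of its cubed jumps,
$$E\phi(0)=\lim_{y\to\infty}\frac1{\alpha(y)}\int_0^{\alpha(y)}\phi=\frac3{12}.$$
Hence $E\zeta=1/12$. ∎

### 5.4 Proof of Theorem 2

(a) Define $h$ through $\lambda^3=R(f)/(6n^2v_n)$. The conditions on $v_n$ say that $h\to0$ and $nh\to\infty$. Apply Lemma 2(c) with $\Delta=W$ and $V=P$. For every sample and every choice of bandwidths,
$$\Gamma(P)\le\frac\lambda n\sum_i\sigma_i^2+\Phi(\lambda),$$
and $\Phi(\lambda)$ does not involve the bandwidths. By Lemma 4,
$$E\Gamma(P)\le\lambda v_n+(1+o(1))\frac{R(f)}{12n^2\lambda^2}=(1+o(1))\frac32\lambda v_n .$$
By (5.1), this is (2.5).

(b) Write $P=n^{-1}\sum_ip_{X_i}$, where $p_y(x)=\frac12E_Z(|Z|\sigma(y)-|x-y|)_+$ is non-random. Then
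$$E\Gamma(P)\le2E\int P\,dW=\frac2n\{Ep_{X_1}(X_1)-Ep_{X_1}(X_2)\}\le\frac{E|Z|\,E\sigma(X_1)}n\le\frac{v^{1/2}}n .\qquad∎$$

### 5.5 Proof of Theorem 3

Take $\Delta=F_n-\widetilde F_g$ and write $U=U_\lambda$, so that $A=U$. Put $e=\widetilde f_g-f$. A Lipschitz density is bounded, and $\sup_x\operatorname{Var}\widetilde f_g(x)=O(1/(ng))=o(\lambda^2)$. Hence Lemmas 3 and 4 apply.

For every sample, Lemma 2 gives $U\le C/\lambda$ and $|U'|\le C$, and $\{U>0\}$ has measure at most $Cn/\lambda$. So $\int U$, $\int U'^2$, $\int P$ and $|\Gamma(P)|\le3\max_i\sigma_i$ are all $O(n^2)$. Their expectations over $\Omega_n^c$ are thus negligible compared with $s^2$ and $\beta^2$, which exceed $n^{-2}$. From now on we work on $\Omega_n$.

*Step 1: the conditions of Lemma 1.* By (5.3) and (2.6), $e\preceq\lambda\le n^{-\varepsilon/2}$, and condition (i) holds at every $x$. By (5.2) and (5.10), $M_\lambda\preceq\beta$. Lemma 2(a) then gives $U\preceq s^2$ and $U'\preceq\beta$. With $\tau=s^2/\log^2n$, this is (ii), and $\sigma\preceq s$.

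On an interval of length $t$, with $1/n\le t\le h$, we have $\operatorname{osc}\Delta\preceq(t/n)^{1/2}+\lambda t$ and $\lambda t\le(t/n)^{1/2}$. So (iii) follows from Lemma 2(b).

Let $S$ be the $h$-neighborhood of $\{q>0\}$. On $S$ we have $f\ge1/(3\log n)$, so $S$ has measure at most $3\log n$. The function $\rho$ vanishes off $S$ and satisfies $0\le\rho\le2$ and $\rho'\preceq1$. For each fixed $\eta>0$, $\rho\to1$ uniformly on $\{f\ge\eta\}$.

*Step 2: replacing $P$ by $V=\rho(U+\tau)$.* We have $V'-\rho U'\preceq s^2=h\beta$. Off $S$, both $P_z$ and $P_z'$ vanish for $z\le z_0$. For $z>z_0$ we have $\|P_z\|_1\preceq z^2s^2$. Also $\|P_z'\|_1\preceq zs$, which with (5.6) gives $\|P_z'\|_2\preceq zs$.

Use Lemma 1 on $S$, and Minkowski's inequality with (5.7) off $S$. This gives
$$\|P-V\|_1\preceq s^2\theta,\qquad \|P'-V'\|_2\preceq\beta(\theta^{1/2}+h),\qquad \|V'\|_2\preceq\beta .\tag{5.11}$$
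In particular $\int P'^2-\int V'^2=o(\beta^2)$.

For the linear term of $\Gamma$, put $W_h(x)=h^{-1}\int_x^{x+h}W$. By (5.2), $\|W_h'\|_\infty\preceq\lambda$. By Jensen's inequality,
$$E\|W-W_h\|_2^2\le\frac1n\sup_{0\le t\le h}\int\{F(x+t)-F(x)\}dx=\beta^2 .$$
Integration by parts gives
$$\int(P-V)\,dW=-\int(P'-V')(W-W_h)+\int(P-V)W_h' .$$
By (5.11) and $\lambda s^2=\beta^2$, it follows that $E\{|\Gamma(P)-\Gamma(V)|1_{\Omega_n}\}=o(\beta^2)$.

*Step 3: evaluating $\Gamma(V)$.* We have $dW=d\Delta+e\,dx$. By the equality in Lemma 2(b),
$$\int\rho U\,d\Delta=\lambda\int\rho U+\int(\rho U)'U' .$$
The terms of $\int(\rho U)'U'$ and $\int V'^2$ that contain $\rho'$ are $\preceq s^2\beta=h\beta^2$. Moreover
$$\tau\int\rho\,dW=-\tau\int\rho'W\preceq s^2n^{-1/2}=h^{1/2}\beta^2 .$$
Therefore
$$\Gamma(V)=\int(2\rho-\rho^2)U'^2+2\lambda\int\rho U+2\int\rho Ue+o(\beta^2).$$

Lemmas 2(a) and 3 give $E\int U=O(s^2)$ and $E\int U^2=O(s^4)$. Splitting $e$ into its mean and its centered part,
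$$E\int U|e|\le\|Ee\|_\infty E\int U+\Big(E\int U^2\Big)^{1/2}\Big(\frac{\int\ell^2}{ng}\Big)^{1/2}=o(\lambda s^2)=o(\beta^2).$$
The same lemmas give
$$\limsup_n\ \beta^{-2}E\int_{\{f<\eta\}}(U'^2+\lambda U)\le C\int_{\{f<\eta\}}f ,$$
and the right side tends to zero with $\eta$. So we may replace $\rho$ by one in the first two integrals of $\Gamma(V)$. By Lemma 4,
$$E\Gamma(P)=E\Phi(\lambda)+2\lambda E\int U+o(\beta^2)=\Big(\frac1{12}+\frac16\Big)R(f)\beta^2+o(\beta^2).$$
With (5.1), this is the first statement in (2.7).

Finally, $\tau\int\rho\le6s^2/\log n$. By (5.11), the same replacement of $\rho$, and Lemma 4,
$$v=2E\int P=2E\int U+o(s^2)=\frac{R(f)}6s^2+o(s^2).$$
Substituting this in the right side of (2.5) gives $(1+o(1))R(f)h/(4n)$, as claimed. ∎
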